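# The Golden-Ratio Limit of the Margin Criterion for Metering Highways with an Incident Hotspot

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study static on/off ramp metering in a cell transmission model whose last cell switches between two capacities according to a Markov chain. For this setting, Jin, Kurzhanskiy and Amin proposed a margin criterion that needs no information about the incidents. We determine how good such a rule can be, as measured by the largest capacity deficit under which the queues stay bounded. In their two-cell setting, with incidents that leave room for the on-ramp demand, the margin criterion loses a factor of exactly 2 in the worst case. Moving its threshold lowers the factor to the golden ratio, and no deterministic rule that ignores the incidents does better. With three cells, no such rule has a bounded loss. The lower bounds rest on a two-sided stability criterion for any number of cells, whose gap vanishes as the switching slows down. The criterion also shows that choosing the meters is NP-hard when the incident statistics are known.

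## 1 Introduction

We examine the limits of simple metering rules for the following problem, posed by Jin, Kurzhanskiy and Amin [8] for highways with random capacities:

$$\max_{v,w}\ \sum_k v_k\quad\text{s.t. the queues are stable under }(v,w).\tag{P0}$$

Here $v$ is the admitted part of a demand $d$, and $w$ specifies which on-ramps are metered. If the whole demand can be admitted, the task is to find a stabilizing $w$.

The structural result of [8] concerns an *incident hotspot*, where only the last cell has a random capacity. For two cells, their *margin criterion* meters the on-ramp if its margin $m_2$ (capacity minus demand) exceeds the mainline margin $m_1$. The rule is *oblivious*: it uses neither the severity nor the rates of the incidents. Its optimality proof compares sufficient conditions for stability, so its performance in (P0) itself was left open.

Related work gives Lyapunov-based conditions for highways [7], for merges with Markovian inflows [9], and for disrupted networks [13]. In general these leave a gap between necessity and sufficiency. We know of no earlier guarantee or lower bound for oblivious metering rules. We measure a configuration by the perturbation it tolerates, in the spirit of [1]. We measure a rule by its worst-case ratio to the best informed choice, as Disser et al. [5] do for knapsacks of unknown capacity, where the golden ratio also arises. The next example shows that the margin criterion can make the wrong choice.

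**Example 1.** Let the mainline have demand 5400 and capacity 6000 veh/hr, and the on-ramp demand 1000 and capacity 1500 veh/hr. The hotspot has capacity 7500 veh/hr, which is halved 20% of the time. Since $m_2=500<m_1=600$, the margin criterion turns the meter off. Table 1 follows from Theorems 1 and 2.

| | Meter off | Meter on |
|---|---|---|
| Recovery time per unit of incident time | 53/12 | 11/4 |
| Queues, for sufficiently slow switching | unstable | stable |
| Worst-case loss factor (Section 4) | 11/6 | 6/5 |

*Table 1: The two metering states in Example 1.*

With the meter off, the whole backlog sits on the mainline. With it on, a severe incident splits the backlog between two queues, which then drain in parallel.

In Section 2, we describe the model. In Section 3, we solve its point-queue version explicitly and derive a stability criterion for the full model. The solution uses ordered one-dimensional reflections, an idea known from tandem and tree fluid networks [4, 10]. In Section 4, we apply the criterion to the choice of meters.

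Our contributions, all for a single two-mode hotspot, are:

- **(a)** A two-sided stability criterion for $K$ cells, with an explicit gap proportional to the incident frequency (Theorem 1).
- **(b)** The exact worst-case losses of the margin criterion and of the best oblivious rule, namely $2$ and $\varphi=(1+\sqrt5)/2$. These hold in the two-cell setting of [8], over all switching rates, when incidents leave room for the on-ramp demand (Theorem 2).
- **(c)** Three-cell highways on which every oblivious rule has an arbitrarily large loss (Theorem 3).
- **(d)** NP-hardness of choosing the meters when the perturbation is known (Theorem 4).

## 2 Highway traffic at an incident hotspot

We use the model of [8], which builds on the cell transmission model (CTM) [3]. Cell $k=1,\dots,K$ has free-flow speed $\alpha_k$, wave speed $\beta_k$, capacity $F_k$ and jam density $n_k^{\max}$. As usual, the capacity is attainable:

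$$F_k/\alpha_k+F_k/\beta_k\le n_k^{\max}.\tag{1}$$

Let $L=\sum_k n_k^{\max}$. Cell $k$ is fed by an infinite buffer with inflow $v_k$ and capacity $R_k$. Buffer 1 is the mainline origin. On-ramp $k\ge2$ is metered, and so yields to the mainline, if $w_k=0$. It has priority if $w_k=1$.

We omit off-ramps. For stability questions this loses nothing, since mainline ratios $\rho_k>0$ disappear when the flows and contents of cell $k$ and buffer $k$ are divided by $\rho_1\cdots\rho_{k-1}$.

Write $m_k=R_k-v_k$, $V_k=v_1+\dots+v_k$, $V_0=0$ and $V=V_K$. We assume that the inflow is strictly within the nominal capacities:

$$\gamma:=\min_k\min\{m_k,\,F_k-V_k\}>0.$$

The mode $I(t)\in\{0,1\}$ jumps from 0 to 1 at rate $\lambda>0$ and back at rate $\mu>0$. Its stationary law is $(p_0,p_1)$, and $\omega=p_0\lambda=p_1\mu$ is the incident frequency. The capacity $C(t)$ of cell $K$ is $F_K$ in mode 0 and $c\in[0,V]$ in mode 1. We call $\delta=V-c$ the *deficit*.

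The state is $X=(Q,n)$, the queues and densities. The sending flows, or *offers*, and the receiving flows are

$$S_k=\min\{\alpha_kn_k,F_k\},\qquad D_k=\begin{cases}v_k,&Q_k=0,\\R_k,&Q_k>0,\end{cases}\qquad T_k=\beta_k(n_k^{\max}-n_k),$$

where $S_0=0$ and $C(t)$ replaces $F_K$ in $S_K$. The flows into cell $k$ are

$$f_{k-1}=\min\{S_{k-1},(T_k-w_kD_k)_+\},\qquad r_k=\min\{D_k,(T_k-(1-w_k)S_{k-1})_+\}.\tag{2}$$

This is the priority merge described in [8], with the indices in their (4a)–(4b) aligned so that both flows refer to the same junction. With $f_K=S_K$, the dynamics is

$$\dot Q_k=v_k-r_k,\qquad \dot n_k=f_{k-1}+r_k-f_k.$$

Trajectories are absolutely continuous, and statements about derivatives hold almost everywhere. As in [8], existence of trajectories is taken as part of the model. Uniqueness follows from Lemma 1.

Note that $f_{k-1}+r_k=\min\{S_{k-1}+D_k,T_k\}$. Hence the merge is *monotone*: the total flow from any subset of its two senders is nondecreasing in their offers and in $T_k$, and nonincreasing in the remaining offer.

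Let $|\cdot|$ be the $\ell_1$ norm. A configuration $(v,w)$ is *stable* if there is $Z<\infty$ such that

$$\limsup_{t\to\infty}\frac1t\int_0^t\mathrm E|Q(s)|\,ds\le Z$$

for every initial condition. A demand $d$ is *feasible* if some $(d,w)$ is stable.

## 3 Stability analysis

Our criterion is stated in terms of a point-queue model, in which cells store no traffic. Given buffer offers $y$ and a hotspot capacity $C$, define

$$S^\circ_0=0,\qquad S^\circ_k=\min\{S^\circ_{k-1}+y_k,F_k\},$$

$$T^\circ_K=C,\qquad T^\circ_{k-1}=\min\{F_{k-1},(T^\circ_k-w_ky_k)_+\},$$

where again $C$ replaces $F_K$. Let $f^\circ_{k-1}$ and $r^\circ_k=r_k^\circ(y,C)$ be given by (2) with inputs $S^\circ_{k-1},y_k,T^\circ_k$, and let $f^\circ_K=S^\circ_K$. Then

$$f^\circ_k=\min\{S^\circ_k,T^\circ_k\}=f^\circ_{k-1}+r^\circ_k,$$

so $|r^\circ|=S^\circ_K$. Moreover,

$$r^\circ_k=\min\{y_k,a_k\},\qquad a_k:=(T^\circ_k-(1-w_k)S^\circ_{k-1})_+.\tag{3}$$

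The quantity $a_k$ does not depend on $y_k$. It is nonincreasing in the other offers and nondecreasing in $C$.

For a set $A$ of buffers, let $y^A$ equal $R$ on $A$ and $v$ elsewhere. The point-queue dynamics is

$$\dot q=v-r^\circ\big(y^{\operatorname{supp}q},C(t)\big).\tag{4}$$

**The incident.** Put $\delta_k=v_k-r^\circ_k(v,c)$ and $B=\{k:\delta_k>0\}$. By (2), the deficit is distributed in the upstream direction as follows:

$$u_K=\delta,\qquad \delta_k=\begin{cases}\min\{v_k,u_k\},&w_k=0,\\(u_k-V_{k-1})_+,&w_k=1,\end{cases}\qquad u_{k-1}=u_k-\delta_k.\tag{5}$$

Here $u_k=V_k-f_k^\circ$. The flows do not change once the queues in $B$ have formed:

$$r^\circ(y^B,c)=r^\circ(v,c).\tag{6}$$

Indeed, (3) gives "$\le$" in every coordinate, and both sides sum to $c$.

**The recovery.** We construct the solution $z$ of (4) in mode 0 that starts from $z(0)=(\delta_1,\dots,\delta_K)$. Let $\tau_0=0$ and $A_1=B$. In phase $j$, set

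$$\dot z=-g_j,\qquad g_j=r^\circ(y^{A_j},F_K)-v.$$

The phase ends at the first time $\tau_j$ at which a coordinate in $A_j$ vanishes. Let $A_{j+1}$ be the remaining support.

Empty queues stay empty, because $a_k\ge v_k$ outside $A_j$. For $j=1$ this follows from (6) and $F_K>c$. A queue that empties later has $a_k>v_k$, and $a_k$ cannot decrease as the support shrinks.

If $A_j\ne\emptyset$, then $S^\circ_K\ge V+\gamma$, so $|z|$ decreases at rate at least $\gamma$. Thus $z$ reaches zero after $J\le K$ phases and stays there. We call $\tau=\tau(v,w):=\tau_J$ the *recovery time*. It satisfies

$$|z(s)|\ge\gamma(\tau-s),\qquad s\ge0.\tag{7}$$

**Theorem 1.** *Consider a $K$-cell highway with a hotspot, and let $\eta=K(K+2)L\omega/\gamma$. The configuration $(v,w)$ is stable if $p_1\tau<p_0-\eta$, and unstable if $p_1\tau>p_0+\eta$.*

The proof has three ingredients: a solution of (4), a bound on its distance from the CTM, and a passage from growth rates to stability. The first two hold for every mode path with finitely many switches in bounded time. For $s\ge0$, define

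$$W_s(t)=\max_{0\le u\le t}\int_u^t\big(s\,\mathbf 1_{\{I(h)=1\}}-\mathbf 1_{\{I(h)=0\}}\big)\,dh.$$

**Proposition 1.** *With $g_{J+1}=0$, the function*

$$q(t)=\sum_{j=1}^J(g_j-g_{j+1})\,W_{\tau_j}(t)\tag{8}$$

*solves (4) with $q(0)=0$. Its support is $B$ inside each incident and changes at most $K$ times inside each period of mode 0.*

**Proof.** For $s\ge0$,

$$\sum_j(g_j-g_{j+1})(\tau_j-s)_+=z(s),\tag{9}$$

because both sides vanish for $s\ge\tau$ and have slope $-g_j$ on $(\tau_{j-1},\tau_j)$.

Fix $t$. The function $s\mapsto W_s(t)$ is convex, piecewise linear and nondecreasing, and it vanishes at 0. It is therefore a finite sum $\sum_i\kappa_i(s-s_i)_+$ with $\kappa_i>0$ and $s_i\ge0$. By (9),

$$q(t)=\sum_i\kappa_i\,z(s_i).$$

So $q(t)\ge0$. Let $\sigma(t)=\min_is_i=\sup\{s:W_s(t)=0\}$, which is $\infty$ if the sum is empty. The support of $z(s)$ shrinks as $s$ grows. Hence $q(t)$ has support $A_j$ when $\tau_{j-1}\le\sigma<\tau_j$, and $q(t)=0$ when $\sigma\ge\tau$.

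Inside an incident, $\sigma=0$ and $\dot W_s=s$. The support is $B$, and $\dot q=z(0)$ by (9). By (6), this is (4).

In mode 0, $\dot W_s=-\mathbf 1_{\{s>\sigma\}}$ and $\sigma$ is nondecreasing. When $\tau_{j-1}\le\sigma<\tau_j$, the derivative of (8) telescopes to $-g_j$, which is (4). When $\sigma\ge\tau$, both sides of (4) vanish. ∎

The next lemma adapts the standard $\ell_1$ contraction of monotone conservative systems [2, 11].

**Lemma 1.** *Let $X,X'$ be CTM trajectories with the same $w$, with inflows $v\le v'$, and with capacities $C(t)\ge C'(t)$. Then $\Phi=|(X-X')_+|$ satisfies*

$$\dot\Phi\le-\sum_{k:\,Q_k>Q'_k}(v'_k-v_k).$$

*In particular, $X\le X'$ is preserved. If the inflows and capacities agree, $|X-X'|$ is nonincreasing.*

**Proof.** Let $P$ be the set of cells and buffers where $X>X'$. Then $\dot\Phi$ is the sum of $\dot X-\dot X'$ over $P$. The inflows contribute the stated bound, and the exit from cell $K$ contributes at most zero.

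Consider merge $k$. A sender in $P$ offers at least as much in $X$ as in $X'$. A sender outside $P$ offers at most as much.

- If cell $k$ is in $P$, then $T_k\le T'_k$. The merge contributes the flow from its senders outside $P$ in $X$, minus the same flow in $X'$.
- If cell $k$ is not in $P$, then $T_k\ge T'_k$. The merge contributes the flow from its senders in $P$ in $X'$, minus the same flow in $X$.

Both contributions are nonpositive because the merge is monotone. ∎

**Lemma 2.** *Let $N(t)$ count the incidents that begin in $(0,t]$. The CTM started empty satisfies*

$$|Q(t)-q(t)|\le(K+2)L\,(N(t)+1).$$

**Proof.** We first find, for any $(y,C)$, densities $n^\circ$ at which the CTM has the flows $f^\circ,r^\circ$. Call cell $k$ congested if $T^\circ_k<S^\circ_{k-1}+y_k$.

- For a congested cell, put $n^\circ_k=n_k^{\max}-T^\circ_k/\beta_k$. Then $T_k=T^\circ_k$, and by (1) the offer $S_k$ equals the cell's current capacity.
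- For any other cell, put $n^\circ_k=f^\circ_k/\alpha_k$. Then $S_k=S^\circ_k$, and by (1) we have $T_k\ge F_k\ge T^\circ_k$.

In both cases $S_K=f^\circ_K$.

At merge $k$, replacing $T^\circ_k$ by $T_k$ changes nothing, since they differ only when both offers are fully accepted. Next, $S_{k-1}$ differs from $S^\circ_{k-1}$ only if cell $k-1$ is congested and $S^\circ_{k-1}<F_{k-1}$. In that case $S_{k-1}>S^\circ_{k-1}>T^\circ_{k-1}=f^\circ_{k-1}$. Raising an offer that is not fully accepted changes neither flow in (2). So $n^\circ$ has the required flows, and $\dot n=0$ there.

By Proposition 1, $(0,t)$ splits into at most $(K+2)(N(t)+1)$ intervals with constant mode and constant support of $q$. On each, $(q,n^\circ)$ is a CTM trajectory, so its distance from $X$ does not increase. The distance is at most $L$ initially, and it jumps by at most $L$ when $n^\circ$ changes. ∎

**Lemma 3.** *Let $X'$ be the trajectory with inflow $v+\varepsilon\mathbf 1$, started empty. If $\limsup_t\mathrm E|X'(t)|/t<\varepsilon$ for both initial modes, then $(v,w)$ is stable.*

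**Proof.** Choose $H$ such that $\mathrm E|X'(H)|\le\varepsilon H-1$ for both modes. In Lemma 1, $\Phi>L$ forces $Q_k>Q'_k$ for some $k$, and hence $\dot\Phi\le-\varepsilon$. Therefore

$$|X(H)|\le\max\{L,|X(0)|-\varepsilon H\}+|X'(H)|.$$

Restart $X'$ empty at each time $jH$, and put $Y_j=|X(jH)|$. Since $|X'(H)|$ is bounded by a constant, squaring gives

$$\mathrm E[Y_{j+1}^2]\le\mathrm E[Y_j^2]-2\,\mathrm E[Y_j]+Z_0,$$

where $Z_0$ does not depend on the initial state. Summing shows that the averages of $\mathrm E[Y_j]$ have upper limit at most $Z_0/2$. Between sampling times, $|X|$ grows by at most $VH$. ∎

**Proof of Theorem 1.** By the ergodic theorem and bounded convergence, $W_s(t)/t\to(p_1s-p_0)_+$ in mean. By (8), (9) and Lemma 2, the CTM started empty satisfies

$$\limsup_{t\to\infty}\mathrm E\,\big|Q(t)/t-p_1z(p_0/p_1)\big|\le(K+2)L\omega=\gamma\eta/K.\tag{10}$$

If $p_1\tau>p_0+\eta$, then (7) gives $p_1|z(p_0/p_1)|>\gamma\eta$. So $\mathrm E|Q(t)|$ grows linearly, and the configuration is unstable.

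Suppose that $p_1\tau<p_0-\eta$. Put $\varepsilon=\gamma(p_0-p_1\tau)/K$, and mark by primes the objects for the inflow $v+\varepsilon\mathbf 1$ with the same $c$. Then

$$\gamma'\ge\gamma-K\varepsilon=\gamma p_1(1+\tau)>0.$$

To bound $\tau'$, start both systems empty under a single incident on $[0,H]$. By Lemma 1, $X\le X'$. Hence $f_K\le f'_K$ and $|X'(t)|\le|X(t)|+K\varepsilon t$. At $t=H(1+\tau)$, Proposition 1 gives $q=0$ and $q'=Hz'(\tau)$. Dividing by $H$ and letting $H\to\infty$, we obtain from Lemma 2 that $|z'(\tau)|\le K\varepsilon(1+\tau)$. By (7),

$$\tau'\le\tau+K\varepsilon(1+\tau)/\gamma'\le p_0/p_1.$$

So $z'(p_0/p_1)=0$, and (10) bounds the growth rate of $X'$ by $\gamma\eta/K<\varepsilon$. Lemma 3 applies. ∎

By the *slow limit* we mean $\omega\to0$ with $x:=p_0/p_1$ fixed. In this limit the stability threshold is exactly $\tau=x$.

This limits how far the test in [8, Theorem 1] can be sharpened. That test is unchanged when all transition rates are multiplied by a constant, since its vectors $b^{(i)}$ absorb the factor. No valid test with this invariance can accept a configuration with $\tau>x$.

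Call a highway *ample* if $F_k\ge R_1+\dots+R_k$ for all $k$. Then every offer is accepted in mode 0, and

$$\tau=\max_k\,\delta_k/m_k.\tag{11}$$

## 4 Meter-selection problem

Let $v=d$. For given rates $(\lambda,\mu)$, define the *tolerance* of $w$ by

$$\delta^*(w)=\sup\{\delta\in[0,d_1]:(d,w)\text{ is stable with deficit }\delta\},$$

where $\sup\emptyset=0$. By Lemma 1, every smaller deficit is also stable. The range $\delta\le d_1$ means that incidents leave room for the on-ramp demands. It corresponds to the assumption in [8] that unmetered ramps do not queue.

The *loss* $\ell(w)$ is the least factor such that

$$\delta^*(w')\le\ell(w)\,\delta^*(w)\quad\text{for all }w'\text{ and all }\lambda,\mu>0.$$

An *oblivious rule* is any function that selects $w$ from the demand and the nominal highway parameters, without using $c$, $\lambda$ or $\mu$.

We compute tolerances in the slow limit as follows. Suppose that $\tau<x$ for $\delta<\bar\delta$ and $\tau>x$ for $\bar\delta<\delta\le d_1$. Then $\delta^*(w)\to\bar\delta$ by Theorem 1.

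### 4.1 Optimal oblivious rule for two cells

As in [8, Proposition 1], let $K=2$ and $F_1=R_1$. We write $w$ for $w_2$.

**Theorem 2.** *Consider a two-cell highway with a hotspot and $F_1=R_1$. Then*

$$\ell(1)\le1+\frac{m_2}{m_1},\qquad \ell(0)\le\max\Big\{1,\frac{m_1}{m_2}\Big\}.\tag{12}$$

*Both bounds are equalities if the highway is ample and $d_1>d_2(1+m_1/m_2)>0$. Consequently, over all two-cell highways with $F_1=R_1$:*

1. *The supremum of the loss of the margin criterion is 2.*
2. *The rule "meter if and only if $m_2\ge m_1/\varphi$" has loss at most $\varphi$.*
3. *Every oblivious rule has loss at least $\varphi$ on some highway.*

**Proof.** *Upper bounds.* Let a reference configuration $w'$ be stable with deficit $\delta\in(0,d_1]$. We show that the other configuration $w$, the target, is stable with deficit $\theta\delta$, where $\theta=m/\bar m$ and:

- in case (i), $w'=0$, $w=1$, $\bar m=m_1+m_2$ and $m=m_1$;
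- in case (ii), $w'=1$, $w=0$, $\bar m=m_1$ and $m=\min\{m_1,m_2\}$.

This gives (12). Drive both systems by the same mode path, and mark the reference by primes. The target starts anywhere. The reference starts with a large queue in buffer 1, fixed below, and is otherwise empty.

*Step 1: the reference offers at most $V+\bar m$ to cell 2.* In case (i), its offer is at most $R_1+R_2=V+\bar m$.

In case (ii), whenever $T'_2\le V-\delta$, condition (1) shows that cell 2 discharges at capacity, so $n'_2$ cannot increase. Hence $T'_2\ge V-\delta\ge d_2$ at all times. The ramp has priority and never queues, so the offer is at most $F_1+d_2=V+\bar m$.

*Step 2: a queued target offers almost $V+m$.* Let $h(t)=F_1e^{-\alpha_1t}$. We claim that there is a deterministic $t_0$, depending on the initial state, such that

$$S_1+D_2\ge V+m-h(t)\quad\text{whenever }t\ge t_0\text{ and }Q(t)\ne0.\tag{13}$$

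If $S_1<F_1$, then $T_1\ge F_1=R_1$ by (1), and so $\dot S_1\ge\alpha_1(D_1-S_1)$. This gives $S_1\ge d_1-h$ at all times. It also gives $S_1(t)\ge F_1-h(t)$ if $Q_1>0$ on all of $[0,t]$.

If instead $Q_1(t)>0$ and $Q_1$ last vanished at time $u$, then $T_1(u)\le d_1$, since otherwise the queue could not form. So $S_1(u)=F_1$, and this persists while $Q_1>0$.

Thus the offer is at least $V+m_1-h$ if $Q_1>0$, and at least $V+m_2-h$ if $Q_2>0$. This proves (13) in case (ii).

In case (i), $\theta<1$, so the target's incident capacity $c=V-\theta\delta$ exceeds $d_2$. Whenever $T_2<c$, we have $\dot T_2\ge\beta_2(c-T_2)$. After a deterministic time, therefore, $T_2\ge(c+d_2)/2$. From then on the prioritized ramp drains at a rate bounded away from zero. So $Q_2=0$ after a deterministic time $t_0$, and (13) follows.

*Step 3: comparison.* We interpolate between the reference and steady free flow. This uses the concavity and cumulative-flow monotonicity of the CTM, as in [12].

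Let $U=Q_1+n_1+Q_2$ and $Y=U+n_2=|X|$. Then

$$\dot U=V-\min\{S_1+D_2,T_2(n_2)\},\qquad \dot Y=V-\min\{\alpha_2n_2,C\}.$$

Define

$$\hat n=\theta n'_2+(1-\theta)V/\alpha_2,\qquad \hat U=\theta U',\qquad \hat Y=\hat U+\hat n.$$

The function $T_2$ is affine, $T_2(V/\alpha_2)\ge V$, and $\theta C'+(1-\theta)V\le C$. Together with Step 1, these facts give

$$\frac{d\hat U}{dt}\ge V-\min\{V+m,T_2(\hat n)\},\qquad \frac{d\hat Y}{dt}\ge V-\min\{\alpha_2\hat n,C\}.$$

Let $G=\max\{U-\hat U,\,Y-\hat Y\}$. Suppose that $t\ge t_0$ and $G>L$. Then $Q\ne0$, so (13) applies.

- If $n_2\le\hat n$, the first term attains the maximum. Since $T_2(n_2)\ge T_2(\hat n)$, its derivative is at most $h$.
- If $n_2\ge\hat n$, the second term attains the maximum, and its derivative is at most 0.

So $\dot G\le h$ at such times. All flows are bounded, so we can choose $Q'_1(0)$ large enough that $G(t_0)\le0$ on every mode path. Since $\int_0^\infty h=F_1/\alpha_1\le L$, we get $G\le2L$ after $t_0$. Therefore

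$$|X(t)|\le\theta|X'(t)|+3L,\qquad t\ge t_0.\tag{14}$$

The stability constant of the reference does not depend on its initial state. Hence the target is stable.

*Equality.* On an ample highway with $\delta\le d_1$, (5) and (11) give

$$\tau(d,1)=\frac{\delta}{m_1},\qquad \tau(d,0)=\max\Big\{\frac{\min\{\delta,d_2\}}{m_2},\ \frac{(\delta-d_2)_+}{m_1}\Big\}.$$

We take two slow limits. All the limiting tolerances are below $d_1$ by the hypothesis on $d$.

- For $x<d_2/m_2$, we get $\delta^*(1)\to xm_1$ and $\delta^*(0)\to xm_2$. Thus $\ell(0)\ge\max\{1,m_1/m_2\}$.
- For $x$ slightly above $d_2/m_2$, we get $\delta^*(1)\to xm_1$ and $\delta^*(0)\to d_2+xm_1$. Letting $x\downarrow d_2/m_2$ gives $\ell(1)\ge1+m_2/m_1$.

*Consequences.* The margin criterion selects $w=1$ only if $m_2\le m_1$, and $w=0$ only if $m_2\ge m_1$. Its loss is therefore at most 2. In the equality case it tends to 2 as $m_2\uparrow m_1$.

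Part 2 follows from (12) and $1+1/\varphi=\varphi$. For part 3, take a highway in the equality case with $m_1=\varphi m_2$. Both configurations then have loss $\varphi$. ∎

The rule in part 2 is also optimal instance by instance: on every highway in the equality case, it selects a configuration of least loss. Since (14) is pathwise, its guarantee does not depend on the Markov assumption.

### 4.2 No oblivious guarantee for three cells

With a second on-ramp, the guarantee disappears. This holds both for the tolerance and for the fraction of a feasible demand that can be carried. The second statement does not impose $\delta\le d_1$.

**Theorem 3.** *Let $M\ge2$.*

1. *There are an ample three-cell highway and a demand for which $\ell(w)\ge M$ for every $w$.*
2. *There are an ample three-cell highway and a demand $d$ with the following property. For every $w$, some hotspot $(c,\lambda,\mu)$ makes $(d,w)$ unstable although $Md$ is feasible.*

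**Proof.** In both parts, let $F_k=R_1+\dots+R_k$, and take any cell parameters satisfying (1). We use (5) and (11) in the slow limit.

*Part (1).* Let $d=(3M,1,3M)$, with margins $(1,2M^2,2M)$.

If $w_3=0$, take $x<1/(2M^2)$. The tolerance tends to $2Mx$, whereas that of $(w_2,w_3)=(0,1)$ tends to $2M^2x$.

If $w_3=1$, take $x=1$. The tolerance tends to 2 for $w_2=0$ and to 1 for $w_2=1$. With ramp 3 metered, it tends to $2M$.

*Part (2).* Let

$$\varepsilon=\frac1{4M},\qquad d=(1,\varepsilon^2,\varepsilon),\qquad R=(\varepsilon^{-3},\varepsilon,\varepsilon^{-1}).$$

The utilizations $d_k/R_k$ are $(\varepsilon^3,\varepsilon,\varepsilon^2)$. Call buffer $k$ blocked if $\delta_k=v_k$. For a blocked buffer, $\delta_k/m_k-x$ has the sign of $v_k/R_k-p_0$.

If $w_3=1$, take $c=Md_2<d_3$ and $p_0=\varepsilon/2$. Under $(d,w)$, ramp 2 is blocked and has utilization above $p_0$, so the configuration is unstable. Under $Md$ with $(w_2,w_3)=(1,0)$, we have $\delta_2=0$. Buffers 1 and 3 are blocked, but their utilizations are at most $\varepsilon/4<p_0$. So $Md$ is feasible.

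If $w_3=0$, take $c=M(d_2+d_3)<d_1$ and $p_0=\varepsilon^2/2$. Under $(d,w)$, ramp 3 is blocked and has utilization above $p_0$. Under $Md$ with no metering, only buffer 1 has a deficit. It is blocked, with utilization $\varepsilon^2/4<p_0$. ∎

### 4.3 Selection for a known perturbation

Suppose now that $\delta\le d_1$ and $x$ are known. On an ample highway, one pass finds a $w$ with $\tau<x$ whenever one exists. Run (5) for $k=K,\dots,2$, and meter ramp $k$ exactly when

$$\min\{d_k,u_k\}<xm_k.$$

To see this, compare with any $w'$ that has $\tau<x$. If $u_k\le u'_k$ and $w'$ meters ramp $k$, then so does the pass. Hence $u_k\le u'_k$ for all $k$ by induction. In particular $\delta_1=u_1\le u'_1<xm_1$, and (11) gives $\tau<x$.

If the queues compete for capacity during recovery, the problem becomes hard.

**Theorem 4.** *Deciding whether a demand is feasible for a highway with one two-mode hotspot is NP-hard, for rational data written in binary. This holds even if $F_1=\dots=F_K$ and $\delta\le d_1$.*

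**Proof.** We reduce from Subset Sum, which is NP-complete [6]. Given positive integers $d_2,\dots,d_K<b$, it asks whether some of them sum to $b$. Set

$$d_1=\delta=b,\qquad R_1=b+\tfrac12,\qquad R_k=2d_k\ \ (k\ge2),\qquad F_k=F:=V+b.$$

Take $\alpha_k=\beta_k=1$ and $n_k^{\max}=2F$. Then $\gamma=1/2$, and $m_k=d_k$ for $k\ge2$.

If a subset sums to $b$, meter exactly that subset. By (5), $\delta_k=d_k$ on the subset and $\delta_k=0$ elsewhere. The offers during recovery total $F$, so all are accepted and $\tau=1$.

Conversely, take any $w$. The $\delta_k$ are integers. If $\delta_1>0$, then $\tau\ge\delta_1/m_1\ge2$. Otherwise $B$ consists of metered ramps and $\sum_{k\in B}d_k\ge b$. Suppose that this sum is at least $b+1$.

Let $j$ be the most downstream metered ramp, so that $\delta_j=d_j$. The offers $y=y^B$ total at least $F+1$, and the ramps downstream of $j$ have priority. Hence, in the first phase of recovery,

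$$r^\circ_j\le\Big(F-\sum_{k\ne j}y_k\Big)_+\le R_j-1.$$

This phase lasts at least $1/b$, because each nonempty queue starts at 1 or more and drains at a rate below $b$. Queue $j$ drains at rate at most $d_j-1$ in this phase and at most $d_j$ afterwards. So $d_j\le d_j\tau-1/b$, which gives $\tau\ge1+b^{-2}$.

Thus $\tau\ge1+b^{-2}$ unless $B$ is a set of on-ramps that solves the Subset Sum instance. Choose $x=1+1/(2b^2)$, so that $p_1\ge2/5$, and choose $\omega$ such that $\eta=1/(6b^2)$. The rates $\lambda=\omega/p_0$ and $\mu=\omega/p_1$ are rationals of polynomial size. By Theorem 1, $\tau=1$ implies stability and $\tau\ge1+b^{-2}$ implies instability. ∎

In this reduction, every stabilizing $w$ reveals a solution of the Subset Sum instance. Algorithm 1 of [8] treats multi-cell hotspots in polynomial time under their sufficient condition. Unless P = NP, it cannot be improved to a polynomial-time algorithm that stabilizes every feasible demand.

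## 5 Concluding remarks

For two cells with $F_1=R_1$ and deficits up to the mainline demand, the best oblivious rule meters the ramp when its margin is at least $1/\varphi\approx0.618$ times the mainline margin. This improves the worst-case loss from 2 to $\varphi$. With three cells, any bounded guarantee requires information about the incidents.

Our lower bounds use slow switching, and those of Theorem 3 also use widely separated parameters. They are worst-case statements rather than predictions for a calibrated corridor. We have not shown that $\tau<p_0/p_1$ suffices for stability at every switching rate. Open directions include deficits above the mainline demand and hotspots with more than two capacity levels.
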